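# Can posterior inference be often difficult without a phase transition?

Claude

*Autonomous unpublished manuscript*

## 1 Posterior inference and phase transitions

### 1.1 Inference on typical evidence

Take a Bayesian network $P$ with query variables $X$ and $n$ binary evidence variables $Y$. Typical-case inference asks for an additive approximation to $P(X=x\mid Y=y)$ that is valid for most $y$ drawn from $P$ itself.

Matheos [18] proved that, if one-way functions exist, no polynomial-time algorithm does this on all networks. He also sought an information-theoretic condition under which it can be done, and proposed bounded mutual information. That condition allows the evidence to carry only $O(1)$ bits, whereas a useful model may extract $\Omega(n)$.

Statistical physics suggests a different condition. In the mean-field models that have been solved, hard regimes come with phase transitions [22]. It is not obvious that this should remain true for a network designed by a cryptographer. I prove that it does, in the senses described below.

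### 1.2 Two formulations of "no phase transition"

Reveal each evidence bit independently with probability $p$, and let $p$ grow from 0 to 1. There are two standard ways to say that nothing abrupt happens.

1. **Bounded susceptibility.** The posterior covariance matrix of the variables being measured has bounded operator norm throughout.
2. **Regular information curves.** The variance of a query that is explained by the revealed bits is, in the limit of large networks, a regular function of $p$.

Neither condition mentions computation or the graph of the network.

### 1.3 What is proved here

1. **Bounded susceptibility implies tractability** (Theorem 1, Corollary 2). Suppose the evidence is read through independent sensors with a constant amount of noise. Suppose also that, for every $p$, the susceptibility is at most a constant except with probability $n^{-\omega(1)}$. Then typical-case inference with any fixed tolerances takes polynomial time. The rest of the network is arbitrary. The algorithm is polynomial regression on simulated data.

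2. **A version without noise** (Theorem 3). For arbitrary binary evidence with a corresponding susceptibility bound, the same algorithm nearly matches exact inference from a random $1-\tau$ fraction of the evidence, for any fixed $\tau>0$.

3. **An exact criterion** (Theorem 4, Corollary 5). Consider noisy evidence whose law has a bounded Poincaré constant. Constant-degree polynomials achieve this benchmark for all queries if and only if no limiting information curve vanishes to infinite order at 0 and then becomes positive before $p=1$. For such networks, hardness of typical-case inference forces some limiting curve to be non-analytic.

4. **A lower bound** (Theorem 6). At susceptibility $\chi$, with the noise and tolerances fixed, the algorithm uses $n^{\exp(O(\chi\log\chi))}$ samples. Any algorithm that accesses the network only through samples needs $n^{\exp(\Omega(\chi))}$.

These results concern additive approximation, not posterior sampling or relative error. I do not claim that a phase transition makes inference hard for algorithms that can read the network's tables.

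## 2 Background for the main results

### 2.1 Inference problems and algorithms

**Definition 1.** An **inference schema** is a Bayesian network on binary variables, together with disjoint sets $X$ of query variables and $Y$ of evidence variables. I take $Y\in\{\pm1\}^n$. Given a value $x$, let $F=1$ if $X=x$ and $F=-1$ otherwise, and put
$$m(y)=\mathbb E[F\mid Y=y]=2P(X=x\mid Y=y)-1 .$$

**Definition 2.** The evidence is **$\delta$-noisy** if each $Y_i$ is childless, has a single unobserved parent $S_i\in\{\pm1\}$, and differs from $S_i$ with probability $(1-\theta_i)/2\in[\delta,1/2]$. Several sensors may share a parent.

A childless evidence node with table entries in $[\delta,1-\delta]$ takes this form after one hidden node is inserted. For $\delta$-noisy evidence, any $B\subseteq[n]$ and any $z\in\{\pm1\}^B$,
$$\operatorname{Var}(Y_i\mid S)=1-\theta_i^2\ge2\delta,\qquad P(Y_B=z\mid Y_{[n]\setminus B})\ge\delta^{|B|}. \tag{1}$$

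**Definition 3** (following [18]). An algorithm has **tolerances $(\epsilon,\rho)$** on a schema if the following holds for each $x$. There is a set of $y$ of probability greater than $1-\rho$ on which the output is within $\epsilon$ of $P(X=x\mid Y=y)$ with probability greater than $2/3$. The algorithm is **simulation-based** if it accesses the network only through independent samples of $(X,Y)$.

Such samples can be drawn in time polynomial in the size of the network.

### 2.2 Information curves and susceptibility

Throughout, $R\subseteq[n]$ contains each index independently with probability $p$, independently of the network. Conditioning on $Y_R$ includes conditioning on $R$. For a random variable $G$, write $G_A=\mathbb E[G\mid Y_A]$. The notation $\|G\|$ and $\langle G,H\rangle$ refers to $L^2$, averaging over $R$ where it appears.

**Definition 4.** The **information curve** of $G$ is $\phi_G(p)=\operatorname{Var}(G_R)$. The Bayes risk is
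$$\operatorname{mmse}_p(G)=\|G-G_R\|^2=\operatorname{Var}(G)-\phi_G(p).$$

The curve is a nondecreasing polynomial in $p$, and
$$\phi_G'(p)=\sum_i\mathbb E\,(G_{R\cup\{i\}}-G_{R\setminus\{i\}})^2 . \tag{2}$$

**Definition 5.** For noisy evidence, the **signal susceptibility** is
$$\sigma_R=\big\|\operatorname{Cov}\big((\theta_iS_i)_{i\le n}\mid Y_R\big)\big\|_{\rm op}\le n .$$
For arbitrary evidence, the **evidence susceptibility** $\chi_R$ is the least $\kappa\ge0$ such that, for all real $a_i$,
$$\operatorname{Var}\Big(\sum_{i\notin R}a_iY_i\;\Big|\;Y_R\Big)\le(1+\kappa)\sum_{i\notin R}a_i^2\operatorname{Var}(Y_i\mid Y_R).$$
Both are random variables determined by $R$ and $Y_R$.

### 2.3 Polynomials and regression

Let $\mathcal P_D$ be the space of multilinear polynomials in $Y$ of degree at most $D$. Write $g\perp\mathcal P_D$ if $g$ is a function of $Y$ and $\langle g,q\rangle=0$ for all $q\in\mathcal P_D$. This is equivalent to $g_A=0$ whenever $|A|\le D$.

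Let $\partial_iu(y)=\frac12\big(u(y^{i\to1})-u(y^{i\to-1})\big)$ and $\partial_B=\prod_{i\in B}\partial_i$.

**Definition 6.** The **Poincaré constant** of noisy evidence is the least $\Lambda\ge1$ such that $\operatorname{Var}u(Y)\le\Lambda\sum_i\|\partial_iu\|^2$ for every $u$.

For example, suppose each $S_i$ is a function of at most $k$ independent roots, and each root affects at most $k$ of the $S_i$. Then the Efron–Stein inequality and (1) give $\Lambda\le2+2k^2\delta^{-k}$.

Let $\psi(z)$ be $z$ clipped to $[-1,1]$. I use the modified Huber loss [23],
$$L(z,f)=(\psi(z)-f)^2+2(z-\psi(z))(\psi(z)-f),\qquad f\in\{\pm1\}. \tag{3}$$
It is convex and piecewise quadratic in $z$, with derivative $2(\psi(z)-f)$. It is at least $(\psi(z)-f)^2$. It also equals $\min\{a^2+4b: a,b\ge0,\ a+b\ge1-fz\}$, so minimizing its empirical mean over $\mathcal P_D$ is a convex quadratic program.

**Definition 7.** **Regression of degree $D$ and accuracy $\xi$** draws $O(\xi^{-1}\log(1/\xi))$ batches, each of $\operatorname{poly}((n+1)^D,1/\xi)$ samples. In each batch it minimizes the empirical mean of $L(q(Y),F)$ over $q\in\mathcal P_D$. It keeps the $q$ with the smallest optimal value and outputs $\hat m=\psi\circ q$.

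Two standard facts will be used.

- A quadratic function that is bounded below on a nonempty polyhedron attains its infimum [11].
- With $\operatorname{poly}(\dim\mathcal P_D,1/\xi,\log(1/\eta))$ samples and probability $1-\eta$, the empirical mean of $(\psi(q(Y))-F)^2$ is within $\xi$ of its expectation for all $q\in\mathcal P_D$ at once. This is the pseudo-dimension bound [4].

### 2.4 Earlier work

Theorem 4 of [18] is stated with a bound on the information that the evidence carries about the query. This cannot suffice if one-way functions exist, since the hard networks of [18] have a one-bit query. The underlying importance-sampling argument [8] needs a bound on the information about all unobserved variables. My conditions allow that information to be linear in $n$.

A bound on evidence susceptibility under every conditioning is the spectral independence of Anari, Liu and Oveis Gharan [2]. Such bounds lead to rapidly mixing Markov chains [2, 9]. Running those chains requires the conditional probabilities of the distribution that satisfies the bound. Here the bound concerns only a marginal of the network, whose probabilities may be intractable, and it is needed only on typical evidence.

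Information percolation [20] controls posterior correlations through the graph of the model. It complements the present criterion, since in sparse models a few strongly correlated regions can make an operator norm large.

Polynomial regression goes back to [16, 13]. Low-degree estimation has been analyzed in particular planted models [21, 19]. Low-degree approximation of $\mathrm{AC}^0$ is known under graphical models with strong spatial mixing and polynomial growth [7]. Without structural assumptions, sample-based Bayesian learning is tractable only for bounded signal support [17].

The closest relative of my main step is the monotonicity of Rayleigh quotients under Gaussian convolution, proved by Klartag and Putterman for log-concave measures [15]. The discrete computation is related to the comparison of up and down walks by Kaufman and Oppenheim [14], Alev and Lau [1], and Gotlib and Kaufman [12]. I use this kind of monotonicity to transport an *order of vanishing* from $p=0$ towards $p=1$, while tolerating atypical evidence.

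Iterating a Poincaré inequality is familiar from higher-order concentration [6]. Obtaining algorithms from analyticity is the theme of Barvinok's method [5].

## 3 Main result

**Theorem 1.** Fix $\delta\in(0,1/2)$, $\chi\ge1$ and $\epsilon,\rho\in(0,1)$. There are constants $D=(\chi/(\delta\epsilon\rho))^{O(\chi/\delta)}$ and $c>0$, and a simulation-based algorithm using $(n+1)^{O(D)}$ samples and time, with the following property. It has tolerances $(\epsilon,\rho)$ on every schema with $\delta$-noisy evidence such that
$$\sup_{p\in[0,1]}\mathbb E\big[\sigma_R^2\,1\{\sigma_R>\chi\}\big]\le c\,\min(n,\Lambda)^{-D-1}. \tag{4}$$

**Corollary 2.** Consider a class of schemas with $\delta$-noisy evidence. Suppose that for some constant $\chi\ge1$ one of the following holds, uniformly over the class and over $p$:

- (a) $\Pr[\sigma_R>\chi]\le n^{-\omega(1)}$;
- (b) $\Lambda=O(1)$, $\ \mathbb E\,\sigma_R^3=O(1)$, and $\Pr[\sigma_R>\chi]=o(1)$.

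Then typical-case inference on the class takes polynomial time, for any fixed tolerances.

In case (a), condition (4) holds for large $n$ because $\sigma_R\le n$. In case (b) it holds for large $n$ by Hölder's inequality. Bounded $n$ is handled by regression of degree $n$, using $(*)$ below with $p=1$.

Two examples illustrate the simulation-based conclusion. Conditioning on $Y_R$ applies an external field to $S$, so it suffices to bound the covariance of $S$ under all fields.

- Let $S$ be the $\pm1$ indicator of a random basis of any matroid. Log-concavity of the basis polynomial [3] gives $\sigma_R\le4$.
- Let $S$ be any subset of the spins of an Ising model with density proportional to $\exp(\frac12s^{\top}Js+h\cdot s)$, where $0\preceq J\preceq(1-a)I$. The Poincaré inequality of [10] gives $\sigma_R\le1/a$.

In both cases, the posterior of any query can be learned from polynomially many examples, without knowing the matroid or the couplings.

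Theorem 1 follows from a statement about arbitrary evidence.

**Theorem 3.** Let $\chi\ge0$ and $\tau,\xi\in(0,1/2]$, and put
$$D=\big\lceil4(2/\tau)^{\chi+1}\ln(8/\xi)\big\rceil+2 .$$
Let $M=n$. If the evidence is $\delta$-noisy, one may instead take $M=\min(n,(D+1)\Lambda/\delta)$. Suppose that
$$\beta:=\sup_p\mathbb E\big[(1+\chi_R)^2\,1\{\chi_R>\chi\}\big]\le(\xi/8)^4(\tau/2)^{\chi+2}M^{-D-1}. \tag{5}$$
Then regression of degree $D$ and accuracy $\xi$ satisfies
$$\mathbb E\,(\hat m(Y)-F)^2\le\operatorname{mmse}_{1-\tau}(F)+\xi ,$$
where the expectation includes the training samples.

*Proof.* (Theorem 3.) Put $r=D+1$ and $\zeta=(\xi/8)^2$.

**Proof outline.** If regression fails, its residual is a function that polynomials cannot see but the Bayes estimator can. The information curve of this function vanishes to order $r$ at 0. I show that bounded susceptibility limits how quickly this order can be lost as $p$ grows. The argument consists of three claims, of which the first two hold for every $D$.

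$(*)$ Fix $p$. If every $g\perp\mathcal P_D$ with $|g|\le1$ has $\phi_g(p)\le\zeta$, then $\mathbb E(\hat m(Y)-F)^2\le\operatorname{mmse}_p(F)+\xi$.

$(**)$ If $g\perp\mathcal P_D$ and $\|g\|\le1$, then $\phi_g(p)\le(Mp)^r$ for all $p$.

$(***)$ Let $g$ be a mean-zero function of $Y$ with $|g|\le1$. Write $\phi=\phi_g$ and $N(p)=p\phi'(p)/\phi(p)$. Wherever $0<p<1$ and $\phi(p)>0$,
$$\frac{d}{dp}\,\frac{N(p)}{(1-p)^{\chi}}\ \ge\ -\frac{\beta}{(1-p)^{\chi+2}\,\phi(p)} .$$

**The residual of regression (proof of $(*)$).** The function $q\mapsto\mathbb E\,L(q(Y),F)$ is nonnegative, and it is quadratic on each of finitely many polyhedra covering $\mathcal P_D$. It therefore has a minimizer $q^*$. Call the minimum $L^*$. Taking $q=0$ shows $L^*\le1$.

Put $g=m-\psi(q^*)$, so $|g|\le2$. First-order optimality gives $g\perp\mathcal P_D$. By (3) and $\langle q^*,g\rangle=0$,
$$L^*=\operatorname{mmse}_1(F)+\|g\|^2+2\langle\psi(q^*),g\rangle=\operatorname{mmse}_1(F)+2\langle m,g\rangle-\|g\|^2 .$$
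Split $m=(m-m_R)+m_R$. For the first part,
$$2\langle m-m_R,g\rangle-\|g\|^2\le\|m-m_R\|^2=\operatorname{mmse}_p(F)-\operatorname{mmse}_1(F).$$
For the second, the hypothesis applied to $g/2$ gives
$$2\langle m_R,g\rangle=2\langle m_R,g_R\rangle\le2\sqrt{\phi_g(p)}\le4\sqrt\zeta=\xi/2.$$
Hence $L^*\le\operatorname{mmse}_p(F)+\xi/2$.

By Markov's inequality, in each batch the empirical loss of $q^*$ is at most $L^*+\xi/8$ with probability at least $\xi/9$. So, with probability at least $1-\xi/16$, both of the following hold:

- some batch has optimal value at most $L^*+\xi/8$;
- uniform convergence holds in all batches with error $\xi/8$.

On this event the squared risk of $\hat m$ is at most $L^*+\xi/4$, because $L$ dominates the clipped squared loss. The risk is always at most 4, so the complementary event adds at most $\xi/4$. This proves $(*)$.

**The curve near zero (proof of $(**)$).** Since $g_R=0$ unless $|R|\ge r$, and $\|g_A\|\le1$ for all $A$,
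$$\phi_g(p)\le\Pr[|R|\ge r]\le(np)^r .$$

Now suppose the evidence is $\delta$-noisy. I show that $\phi_g(p)\le(r\Lambda p/\delta)^r$. This is trivial for $p>1/2$, so assume $0<p\le1/2$.

Let $\omega$ be the indicator vector of $R$, and write $g_R=h(\omega,Y)$. Expand $h$ in the orthonormal basis for $\omega$:
$$h(\omega,y)=\sum_B h_B(y)\prod_{i\in B}\frac{\omega_i-p}{\sqrt{p(1-p)}} .$$
Put $u=h_\emptyset=\mathbb E_\omega h$. Then $\sum_B\|h_B\|^2=\phi_g(p)=\langle g,u\rangle$.

The function $h(\omega,y)$ does not depend on $y_i$ when $\omega_i=0$. So $\partial_Bh$ vanishes unless $\omega_i=1$ for all $i\in B$. Comparing the formulas for the coefficients $h_\emptyset$ and $h_B$ gives
$$\partial_Bu=\Big(\frac p{1-p}\Big)^{|B|/2}\partial_Bh_B .$$
For any $f$, Jensen's inequality and (1) give
$$(\partial_Bf)^2\le2^{-|B|}\sum_{z\in\{\pm1\}^B} f(z,Y_{[n]\setminus B})^2\le(2\delta)^{-|B|}\,\mathbb E[f^2\mid Y_{[n]\setminus B}] .$$
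Therefore
$$\sum_{|B|=r}\|\partial_Bu\|^2\le(p/\delta)^r\,\phi_g(p). \tag{6}$$

Choose $q\in\mathcal P_D$ with $\mathbb E\,\partial_B(u-q)=0$ for all $|B|\le D$. This is a triangular system, solved from the top degree down. Let $s_j=\sum_{|B|=j}\|\partial_B(u-q)\|^2$. The Poincaré inequality gives $s_j\le(j+1)\Lambda s_{j+1}$ for $j\le D$. Since $\partial_Bq=0$ when $|B|=r$, inequality (6) yields
$$\|u-q\|^2\le r!\,(\Lambda p/\delta)^r\phi_g(p).$$
Finally $\phi_g(p)=\langle g,u-q\rangle\le\|u-q\|$. Thus $\phi_g(p)\le r!\,(\Lambda p/\delta)^r$, which proves $(**)$.

**Monotonicity of the order of vanishing (proof of $(***)$).** Let $v(A)=\|g_A\|^2$, so that $\phi(p)=\mathbb E\,v(R)$. For $i\ne j$, write $T=R\setminus\{i,j\}$, and write $Ti$, $Tj$, $Tij$ for $T$ with the indicated elements added. Then
$$\phi''(p)=\sum_{i\ne j}\mathbb E\big[v(Tij)-v(Ti)-v(Tj)+v(T)\big]. \tag{7}$$

Consider the total effect of deleting one revealed bit,
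$$H=\sum_{i\in R}(g_R-g_{R\setminus\{i\}}).$$
By orthogonality of martingale increments and (2), $\langle g_R,H\rangle=p\phi'$. The diagonal terms of $\|H\|^2$ also sum to $p\phi'$.

For the off-diagonal terms, put $\Delta_i^A=g_{A\cup\{i\}}-g_A$. For a fixed $T$,
$$\langle g_{Tij}-g_{Tj},\,g_{Tij}-g_{Ti}\rangle=v(Tij)-v(Ti)-v(Tj)+v(T)+\langle\Delta_i^T,\Delta_j^T\rangle .$$
The events $\{i,j\in R\}$ and $\{i,j\notin R\}$ are each independent of $T$, and have probabilities $p^2$ and $(1-p)^2$. Using (7),
$$\|H\|^2=p\phi'+p^2\phi''+\frac{p^2}{(1-p)^2}\,\mathbb E\sum_{\substack{i,j\notin R\\ i\ne j}}\Delta_i^R\Delta_j^R . \tag{8}$$

Condition on $Y_R$. Each $\Delta_i^R$ is then a centered affine function of $Y_i$. Let $Q=\sum_{i\notin R}\mathbb E[(\Delta_i^R)^2\mid Y_R]$. By Definition 5, the conditional expectation of the last sum in (8) is at most $\chi_RQ$. Moreover,
$$Q=\mathbb E\Big[(g-g_R)\sum_{i\notin R}\Delta_i^R\;\Big|\;Y_R\Big]\le\sqrt{(1+\chi_R)Q},$$
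so $Q\le1+\chi_R$. By (2), $\mathbb EQ=(1-p)\phi'$. Splitting on the event $\chi_R>\chi$ gives
$$\mathbb E[\chi_RQ]\le\chi(1-p)\phi'+\beta .$$

Cauchy–Schwarz gives $(p\phi')^2\le\phi\,\|H\|^2$. Substituting (8) and dividing by $\phi^2$,
$$N^2\le\frac{p\phi'+p^2\phi''}{\phi}+\frac{\chi pN}{1-p}+\frac{p^2\beta}{(1-p)^2\phi}.$$
Since $pN'=(p\phi'+p^2\phi'')/\phi-N^2$, this says
$$N'\ge-\frac{\chi N}{1-p}-\frac{p\beta}{(1-p)^2\phi},$$
which implies $(***)$.

**Combining the claims.** Let $g\perp\mathcal P_D$ with $|g|\le1$, and suppose for contradiction that $\phi(1-\tau)>\zeta$.

By $(**)$, the ratio $\phi(p)/p^{r/2}$ tends to 0 as $p\to0$. It exceeds $\zeta$ at $1-\tau$. Let $p_0\in(0,1-\tau)$ be the first point at which it equals $\zeta$. Its derivative there is nonnegative, so $N(p_0)\ge r/2$.

Claim $(**)$ also gives $\zeta\le M^rp_0^{r/2}$. Hence
$$\phi(p)\ge\phi(p_0)=\zeta p_0^{r/2}\ge\zeta^2M^{-r}\qquad\text{for }p\ge p_0 .$$
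By (5), the right side of $(***)$ is at least $-1$ on $[p_0,1-\tau/2]$. Integrating from $p_0$,
$$N(p)\ge(r/2-1)(\tau/2)^{\chi}\qquad\text{on }[1-\tau,\,1-\tau/2].$$
Since $(\ln\phi)'=N/p\ge N$, the choice of $D$ gives
$$\ln\frac{\phi(1-\tau/2)}{\phi(1-\tau)}\ge(r/2-1)(\tau/2)^{\chi+1}>\ln(1/\zeta).$$
This forces $\phi(1-\tau/2)>1$, which is impossible. So $(*)$ applies with $p=1-\tau$. $\square$

*Proof.* (Theorem 1.) I verify (5), and then show that omitting a small fraction of the evidence costs little. Take $c\le1$.

**Comparing the susceptibilities.** Given $Y_R$, the covariance matrix of the unrevealed evidence is a principal submatrix of $\operatorname{Cov}((\theta_iS_i)_i\mid Y_R)$ plus the diagonal matrix with entries $1-\theta_i^2$. Also $\operatorname{Var}(Y_i\mid Y_R)\ge1-\theta_i^2\ge2\delta$ for $i\notin R$. Hence $\chi_R\le\sigma_R/(2\delta)$.

Put $\chi'=\chi/(2\delta)$. If $\chi_R>\chi'$, then $\sigma_R>\chi$ and $1+\chi_R\le\sigma_R/\delta$. So the quantity $\beta$ at threshold $\chi'$ is at most $\delta^{-2}$ times the left side of (4).

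**The last evidence bits.** Fix $i$ and let $T=R\setminus\{i\}$. Since $Y_i$ is binary and its noise is independent of $(F,Y_T)$,
$$\mathbb E\big[(F_{T\cup\{i\}}-F_T)^2\mid Y_T\big]=\frac{\operatorname{Cov}(F,\theta_iS_i\mid Y_T)^2}{\operatorname{Var}(Y_i\mid Y_T)}. \tag{9}$$
For any $A$ under which $S_i$ is not determined,
$$\operatorname{Cov}(F,S_i\mid Y_A)=\tfrac12\big(\mathbb E[F\mid S_i=1,Y_A]-\mathbb E[F\mid S_i=-1,Y_A]\big)\operatorname{Var}(S_i\mid Y_A).$$
The difference in parentheses is the same for $A=T$ and $A=T\cup\{i\}$. By Bayes' rule, observing $Y_i$ multiplies the variance by
$$\frac{1-\theta_i^2}{(1+\theta_iY_i\,\mathbb E[S_i\mid Y_T])^2}\ge\frac{1-\theta_i}{1+\theta_i}\ge\delta .$$
Thus $|\operatorname{Cov}(F,S_i\mid Y_T)|\le\delta^{-1}|\operatorname{Cov}(F,S_i\mid Y_R)|$, whether or not $i\in R$. If $S_i$ is determined by $Y_T$, both sides vanish.

For any random vector $W$, Cauchy–Schwarz gives $|\operatorname{Cov}(F,W)|^2\le\operatorname{Var}(F)\,\|\operatorname{Cov}(W)\|_{\rm op}$. Combining this with (2), (9) and (4),
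$$\phi_F'(p)\le\frac1{2\delta^3}\,\mathbb E\sum_i\operatorname{Cov}(F,\theta_iS_i\mid Y_R)^2\le\frac{\mathbb E\,\sigma_R}{2\delta^3}\le\frac{\chi}{\delta^3}.$$

**Choice of parameters.** Put $\xi=\epsilon^2\rho/2$ and $\tau=\xi\delta^3/\chi$. Then $\operatorname{mmse}_{1-\tau}(F)\le\operatorname{mmse}_1(F)+\xi$.

Let $D$ be given by Theorem 3 for $\chi',\tau,\xi$. Since $M\le\frac{D+1}{\delta}\min(n,\Lambda)$, condition (4) implies (5) when $c$ is small enough. We obtain
$$\mathbb E\,(\hat m(Y)-m(Y))^2\le2\xi=\epsilon^2\rho. \tag{10}$$

The algorithm outputs $(1+\hat m(y))/2$. By Markov's inequality, outside a set of $y$ of probability at most $3\rho/4$, the mean of $(\hat m(y)-m(y))^2$ over the training samples is less than $4\epsilon^2/3$. For each remaining $y$, a second application shows that the output errs by $\epsilon$ or more with probability less than $1/3$. $\square$

## 4 Sharpness results

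Let $\mathcal C$ be a class of schemas with $\delta$-noisy evidence and Poincaré constant at most $\Lambda$, for fixed $\delta$ and $\Lambda$. Call a function $G$ of the evidence a *normalized query* if $\|G\|\le1$.

**Definition 8.** A **limit curve** of $\mathcal C$ is a pointwise limit on $[0,1]$ of curves $\phi_{G_j}$, where each $G_j$ is a normalized query in some schema of $\mathcal C$. A limit curve $\phi$ is **flat** if $\phi(p)=O(p^r)$ as $p\to0$ for every $r$, and yet $\phi(p_*)>0$ for some $p_*<1$.

A detectability threshold, where a curve is zero up to some $p_c\in(0,1)$ and positive afterwards, is an example of flatness. By Helly's selection theorem, every sequence of curves of normalized queries has a pointwise convergent subsequence.

**Theorem 4.** For such a class $\mathcal C$, the following are equivalent.

- (i) No limit curve is flat.
- (ii) For all $\tau,\xi\in(0,1)$ there is $D$ such that, in every schema of $\mathcal C$, every normalized query $G$ has some $q\in\mathcal P_D$ with $\|G-q\|^2\le\operatorname{mmse}_{1-\tau}(G)+\xi$.

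**Corollary 5.** Suppose that, for some fixed tolerances, typical-case inference on $\mathcal C$ has no polynomial-time algorithm. Then some limit curve of $\mathcal C$ is flat or is discontinuous at $p=1$. In particular, some limit curve is not real-analytic on $[0,1]$.

The singular curve may belong to a query other than the one being asked.

*Proof.* (Theorem 4.) **From (i) to (ii).** I first show:

$(\dagger)$ For all $\tau,\zeta\in(0,1)$ there is $D$ such that, throughout $\mathcal C$, every $g\perp\mathcal P_D$ with $\|g\|\le1$ has $\phi_g(1-\tau)\le\zeta$.

If this fails, choose a counterexample $g_D$ for each $D$, and pass to a limit curve $\phi$. Then $\phi(1-\tau)\ge\zeta$. For each fixed $r$, claim $(**)$ applies to all $g_D$ with $D\ge r-1$, and gives $\phi(p)\le(r\Lambda p/\delta)^r$. So $\phi$ is flat, contrary to (i).

Now let $q$ be the orthogonal projection of $G$ on $\mathcal P_D$, and put $g=G-q$. With $p=1-\tau$,
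$$\|g\|^2=2\langle g,G\rangle-\|g\|^2\le\|G-G_R\|^2+2\langle g_R,G_R\rangle\le\operatorname{mmse}_{1-\tau}(G)+2\sqrt\zeta .$$
Taking $\zeta=\xi^2/4$ proves (ii).

**From (ii) to (i).** Suppose $\phi_{G_j}\to\phi$ and $\phi(p_*)=2a>0$ with $p_*<1$. We may assume that each $G_j$ has mean zero. Apply (ii) with $\tau=1-p_*$ and $\xi=a/2$. For large $j$, the projection $q$ of $G=G_j$ on $\mathcal P_D$ satisfies
$$\|q\|^2\ge\phi_G(p_*)-a/2\ge a.$$

Fix $p\in(0,1)$ and put $\tilde q=q(\omega_1Y_1/p,\dots,\omega_nY_n/p)$, where $\omega$ is the indicator of $R$. This is a function of $Y_R$, and $\mathbb E[\tilde q\mid Y]=q$. Hence
$$\|q\|^2=\langle G,\tilde q\rangle\le\sqrt{\phi_G(p)}\,\|\tilde q\| . \tag{11}$$
Expanding the multilinear polynomial $q$ around $Y$ gives
$$\|\tilde q\|^2=\sum_B\Big(\frac{1-p}p\Big)^{|B|}\|\partial_Bq\|^2 .$$

Given $S$, the $Y_i$ are independent with variances at least $2\delta$. Write $q=\sum_{|A|\le D}c_A\prod_{i\in A}\bar Y_i$, where the $\bar Y_i$ are standardized given $S$. Then
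$$\mathbb E[(\partial_Bq)^2\mid S]\le(2\delta)^{-|B|}\sum_{A\supseteq B}c_A^2 .$$
Summing over $B$ and averaging over $S$,
$$\|\tilde q\|^2\le\Big(1+\frac{1-p}{2\delta p}\Big)^D\|q\|^2\le(2\delta p)^{-D}\|q\|^2 .$$
By (11), $\phi_G(p)\ge a(2\delta p)^D$. The limit $\phi$ obeys the same bound, so it is not flat. $\square$

*Proof.* (Corollary 5.) Suppose that no limit curve is flat or discontinuous at 1. Put $\xi=\epsilon^2\rho/2$.

There is $\tau>0$ such that $\phi_F(1)-\phi_F(1-\tau)\le\xi$ for every schema in $\mathcal C$ and every query value. Otherwise, take counterexamples with $\tau\to0$. Since $\phi_F=\phi_m$ and $m$ is a normalized query, a subsequence converges to a limit curve with a jump of at least $\xi$ at 1.

Now $(\dagger)$ and $(*)$ give a constant $D$ for which regression satisfies (10). As before, this yields tolerances $(\epsilon,\rho)$ in polynomial time. $\square$

The exponential dependence of the degree on the susceptibility is necessary. Let the evidence consist of $\chi+1$ exact copies of each of $k$ uniform bits, so that $\chi_R\le\chi$. The parity of the $k$ bits is orthogonal to $\mathcal P_{k-1}$, while its curve has value $(1-\tau^{\chi+1})^k$ at $1-\tau$. So the power $\tau^{-\chi-1}$ in Theorem 3 is optimal. The last theorem extends this obstruction from polynomials to all simulation-based algorithms.

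**Theorem 6.** Let $\ell$ be odd, and suppose $k=\lfloor10^{-4}e^{\ell/8}\rfloor\ge1$. Let $K\ge k$ and $n=K\ell$. Consider a simulation-based algorithm with tolerances $(1/10,1/10)$ on all schemas that have $n$ evidence bits, $1/4$-noisy evidence, and $\sigma_R\le\ell/4$ always. In the worst case it draws at least $\binom Kk/50$ samples.

Thus no polynomial in $n$ bounds the number of samples once the susceptibility is allowed to grow, however slowly.

*Proof.* **The schemas.** Let $b$ be uniform on $\{\pm1\}^K$. Give each $b_j$ its own $\ell$ sensors, with flip probability $1/4$. The posterior of $b$ is always a product measure, so $\sigma_R\le\ell/4$.

Put $d=\binom Kk$, and define the unit vector
$$v(b)=d^{-1/2}\Big(\prod_{j\in A}b_j\Big)_{|A|=k},\qquad\text{so that}\qquad \mathbb E\,v(b)v(b)^{\top}=I/d .$$
Choose a standard Gaussian $w\in\mathbb R^d$, and let the query be $F=\operatorname{sign}(w\cdot v(b))$. Each $w$ defines a schema. All probabilities below also average over $w$.

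**The query is predictable.** Let $\hat b$ be obtained by majority vote among the sensors of each bit. Its coordinates err independently with probability $\eta\le e^{-\ell/8}$, by Hoeffding's inequality. So
$$\mathbb E[v(b)\cdot v(\hat b)]=(1-2\eta)^k\ge1-2k\eta.$$
A Gaussian hyperplane separates unit vectors of inner product $1-t$ with probability $\arccos(1-t)/\pi\le\sqrt{t/2}$. By Jensen's inequality, the Bayes error for guessing $F$ from $Y$, given $w$, is therefore at most $\sqrt{k\eta}\le0.01$.

It follows that $P(F=1\mid Y)$ lies in $[0.4,0.6]$ with probability at most $0.025$. Thresholding the algorithm's output at $1/2$ thus guesses $F$ correctly with probability at least
$$\tfrac23(1-0.1-0.025-0.01)>0.575.$$

**Few samples do not predict it.** Suppose the algorithm draws at most $s$ samples, with hidden vectors $b^{(1)},\dots,b^{(s)}$. Reveal to it these vectors, the numbers $w\cdot v(b^{(t)})$, and the test vector $b$.

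Let $\alpha$ be the squared length of the projection of $v(b)$ on the span of the $v(b^{(t)})$. Then $\mathbb E\alpha\le s/d$. The component of $w$ orthogonal to this span is still a centered Gaussian. So the best guess of $F$ is correct with probability
$$\mathbb E\Big[\frac12+\frac{\arcsin\sqrt\alpha}{\pi}\Big]\le\frac12+\frac12\sqrt{s/d}.$$
Hence $\sqrt{s/d}\ge0.15$, and $s\ge d/50$. $\square$
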